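# Cost of Simple Sensing Schedules in Optimal Control: Lower Bounds, Matching Guarantees, and Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran, Ngo and Das add a charge for sensing time to the quadratic cost of a Linear Time-Invariant (LTI) system. For a predefined gain, under stability, commutation and semidefiniteness conditions, their optimal schedule senses first and then stops. This paper determines how much schedules of such simple shape can lose on general plants of order $n$. With a predefined gain, the loss is unbounded at $n=3$ once commutation is dropped. Now let the input be optimized while sensing is on, and zero while it is off. On an infinite horizon, nonincreasing fractional duty cycles, realized by fast switching, always come within a factor $17\sqrt n$ of the optimal cost. Stable single-input examples show that no factor below $\sqrt n$ is possible, even with any fixed number of monotone pieces. On a finite horizon with no running state cost, fast switching is unnecessary. In that case the worst-case factor is infinite for $n-1$ on-intervals, is $\Theta(\sqrt n)$ for $n$ on-intervals, and tends to exactly $\sqrt n$ as their number grows.

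## 1 Introduction

When sensing time is priced, a regulator must decide when to close its loop as well as which input to apply. An optimal schedule may switch many times, at instants tied to the phase of the plant. A designer would often prefer to sense heavily at the start and then taper off, or to use only a few sensing windows. This paper quantifies the cost of that preference.

Several lines of work address neighboring questions. In [2], the authors derive a threshold switching law for linear-quadratic control with a penalty on the on-time. In [3], the author studies penalties on the support of a control and their convexification. The authors of [4] bound the loss from suppressing chattering, with constants that depend on the problem. In [5], fast periodic switching is shown to approach a relaxation bound for the long-run scheduling of Kalman filters. In [6], sparse discrete-time actuator schedules are built to approximate a controllability Gramian. A classical result [7] is that $n$ impulses suffice for a minimum-fuel transfer. Impulses have infinite energy, so that result does not bound a quadratic cost.

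The closest work is that of Tran, Ngo and Das [1]. They treat both a predefined feedback $u=-KX$ (their Section 3.2) and an optimized input (their Section 3.3). For the former, they obtain an infinite-horizon schedule with at most one switch, from on to off. They assume that $A$ and $A-BK$ are Hurwitz, that $A$ commutes with $BK$, and that $QBK$ is positive semidefinite. We ask whether this nonincreasing shape remains approximately optimal without such conditions. We know of no earlier bound on the loss that depends on the order $n$ alone. Our contributions are:

1. For an optimized input and an infinite horizon, any schedule can be replaced by a nonincreasing duty cycle with no greater state and input cost, using at most $288n$ times the sensing duration. This gives the factor $17\sqrt n$ in total cost. On a finite horizon the same holds for duty cycles that fall and then rise.
2. The orders $n$ and $\sqrt n$ cannot be improved by any class of schedules with a bounded number of monotone pieces.
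3. For an optimized input, a finite horizon and $Q=0$, the number of on/off windows needed for a bounded worst-case loss is exactly $n$. With many windows, the worst-case factor tends to $\sqrt n$.
4. For a predefined gain, nonincreasing schedules have no bounded guarantee, even if every condition of [1] except commutation is kept.

The main analytic tool is an inequality of Borwein and Erdélyi [8] for shift-invariant spaces, which also underlies the sampling bounds of [9]. The reduction to impulses in Section 5 follows [7].

Section 2 states the problem. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats on/off windows. Section 6 shows by examples that the restrictions are needed, and Section 7 concludes.

## 2 Problem Statement

Let $0<t_f\le\infty$. A *schedule* is a measurable function $z$ on the horizon with values in $[0,1]$. It is *binary* if its values lie in $\{0,1\}$. Consider

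$$\dot X=AX+zBu,\qquad X(0)=X_0\in\mathbb R^n,\qquad u\in\mathbb R^m, \tag{1}$$

with the state and input cost

$$E(z,u)=\phi(X(t_f))+\int_0^{t_f}\left(X^TQX+z\,u^TRu\right)dt. \tag{2}$$

Here $Q\succeq0$, $R\succ0$, and inputs satisfy $\int z|u|^2dt<\infty$. The final weighting $\phi:\mathbb R^n\to[0,\infty]$ is arbitrary, and is omitted when $t_f=\infty$. For a sensing weight $s>0$, define

$$V(z)=\inf_uE(z,u),\qquad D(z)=\int_0^{t_f}z\,dt,\qquad J(z)=V(z)+sD(z).$$

Let $J^*$ be the infimum of $J$ over binary schedules. For $\phi=0$, this is the problem of [1, Section 3.3].

A fractional value of $z$ is a duty cycle. The embedding in [1] does not weight $u^TRu$ by $z$. The weight leaves $J$ unchanged on binary schedules, and it gives fractional schedules the following meaning.

**Lemma 1.** *If $E(z,u)<\infty$ and $\varepsilon>0$, there is a binary $z'$ with $D(z')=D(z)$ and $E(z',u)\le E(z,u)+\varepsilon$. In particular, $J^*\le J(z)$ for every schedule $z$.*

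**Proof:** Put $\Gamma(t)=e^{-At}B$ and partition the horizon into short intervals. Within each interval, apply Lyapunov's convexity theorem on each set $\{i\le|u|<i+1\}$. This gives a binary $z'$ such that $(z'-z)(1,u^TRu,\Gamma u)$ has zero integral over every interval.

The durations and input costs then agree, and so do the states at the partition points. Inside an interval of length $\ell\le1$, the states differ by $O(\sqrt\ell)$, by the Cauchy–Schwarz inequality. Choose the mesh in $[j,j+1]$ so that the state cost there changes by at most $2^{-j-1}\varepsilon$. $\square$

We consider three kinds of simple schedule:

- A schedule is *tapered* if it is nonincreasing, when $t_f=\infty$. When $t_f<\infty$, it is tapered if it is nonincreasing on $[0,t_f/2)$ and nondecreasing on $(t_f/2,t_f]$.
- A schedule has *$N$ monotone pieces* if the horizon splits into at most $N$ intervals on each of which it is monotone.
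- A schedule has *$N$ windows* if it is the indicator of a union of at most $N$ intervals.

Tapered schedules have two monotone pieces, and schedules with $N$ windows have $2N+1$.

In proving upper bounds we take $R=I$, after replacing $B$ by $BR^{-1/2}$. We also note that $(z/c,cu)$ and $(z,u)$ produce the same trajectory. Hence

$$V(z/c)\le cV(z),\qquad D(z/c)=D(z)/c,\qquad c\ge1. \tag{3}$$

## 3 Theoretical Development

### 3.1 Inequalities for Exponential Polynomials

A vector function has *order $d$* if all its components solve one scalar homogeneous linear differential equation of order $d$ with real constant coefficients. The next lemma is a form of the inequality in [8]. We include its proof.

**Lemma 2.** *Fix such an equation and $h>0$. There is a continuous $\kappa_h\ge0$ on $[0,h]$, with integral $d$, such that every vector solution $p$ satisfies*

$$|p(t)|^2\le\kappa_h(t-a)\int_a^{a+h}|p|^2,\qquad a\le t\le a+h. \tag{4}$$

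*Consequently,*

$$|p(t)|^2\le\frac dh\int_{t-h}^{t+h}|p|^2. \tag{5}$$

**Proof:** Let $e_1,\dots,e_d$ be a basis of the scalar solutions that is orthonormal in $L^2(0,h)$, and put $\kappa_h=\sum e_i^2$. Each component of $p(a+\cdot)$ lies in their span, so the Cauchy–Schwarz inequality gives Eq.(4). For Eq.(5), choose $x\in[0,h]$ with $\kappa_h(x)\le d/h$ and take $a=t-x$. $\square$

We next deduce an embedding of Carleson type, whose hypothesis involves only the two ends of an interval.

**Lemma 3.** *Let $\mu$ be a finite measure on $(a,b)$ such that*

$$\mu((a,a+x])\le\alpha x,\qquad\mu([b-x,b))\le\beta x,\qquad0<x\le(b-a)/2.$$

*Then every $p$ of order $d$ satisfies*

$$\int|p|^2d\mu\le4d(\alpha+\beta)\int_a^b|p|^2dt.$$

**Proof:** Translate so that $a=0$. Let $\nu$ be the restriction of $\mu$ to $(0,b/2]$, so that $F(x)=\nu((0,x])\le\alpha x$ for all $x>0$. For $0<t\le b/2$, use Eq.(5) with $h=3t/5$. The interval $[2t/5,8t/5]$ lies in $(0,b)$, so Fubini's theorem gives

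$$\int|p|^2d\nu\le\frac{5d}{3}\int_0^b|p(\tau)|^2\left(\int_{[5\tau/8,\,5\tau/2]}\frac{d\nu(t)}t\right)d\tau.$$

For any $c>0$, writing $1/t=1/(4c)+\int_t^{4c}x^{-2}dx$ yields

$$\int_{[c,4c]}\frac{d\nu(t)}t\le\frac{F(4c)}{4c}+\int_c^{4c}\frac{F(x)}{x^2}dx\le\alpha(1+\ln4).$$

Since $\frac53(1+\ln4)<4$, the left half contributes at most $4d\alpha\int_a^b|p|^2$. The right half is symmetric. $\square$

Suitable endpoints come from the Hardy–Littlewood maximal inequality. For a finite measure $\mu$ on $\mathbb R$ and $\alpha>0$, let $U(\mu,\alpha)$ be the union of the bounded open intervals $I$ with $\mu(I)>\alpha|I|$. Any compact subset is covered by finitely many of them, with no point in three. Therefore

$$|U(\mu,\alpha)|\le2\mu(\mathbb R)/\alpha. \tag{6}$$

By considering slightly larger open intervals, we also have

$$a\notin U(\mu,\alpha)\ \Rightarrow\ \mu([a,a+x])\le\alpha x\ \text{ and }\ \mu([a-x,a])\le\alpha x\quad\text{for all }x>0. \tag{7}$$

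### 3.2 Replacing a Schedule by a Constant Duty Cycle

**Lemma 4.** *Let $(X,u)$ solve Eq.(1) on $[a,b]$ with schedule $z$. Suppose that $0\le g\le1$ and*

$$\int_a^bz|p|^2dt\le g\int_a^b|p|^2dt \tag{8}$$

*for every $p$ of order $2n$. Then the constant schedule $g$ admits a trajectory from $X(a)$ to $X(b)$ whose running cost on $[a,b]$ is no greater. If $Q=0$, Eq.(8) is needed only for the functions $p=\Gamma^T\eta$, $\eta\in\mathbb R^n$, which have order $n$.*

**Proof:** If $g=0$, then $zB=0$ almost everywhere, and the same trajectory serves. Let $g>0$. Minimize $\int_a^b(Y^TQY+g|p|^2)dt$ over $p\in L^2$, subject to

$$\dot Y=AY+gBp,\qquad Y(a)=X(a),\qquad Y(b)=X(b).$$

The input $zu/g$ is feasible. The cost is a coercive convex quadratic on a closed affine set, so a minimizer exists. The final condition consists of finitely many linear constraints on $p$. Hence the minimizer has a Lagrange multiplier, and satisfies

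$$p=-B^T\lambda,\qquad\dot\lambda=-QY-A^T\lambda.$$

Thus $(Y,\lambda)$ solves a constant linear system of dimension $2n$. By the Cayley–Hamilton theorem, $p$ has order $2n$. If $Q=0$, then $p=\Gamma^T\eta$ for some $\eta$.

Let $e$ and $\tilde e$ be the old and new running costs. We have

$$\frac d{dt}\lambda^TX=-Y^TQX-z\,p^Tu,\qquad\frac d{dt}\lambda^TY=-Y^TQY-g|p|^2.$$

Since $X$ and $Y$ agree at both ends, these derivatives have equal integrals. The Cauchy–Schwarz inequality and Eq.(8) give

$$\tilde e=\int_a^b\left(Y^TQX+z\,p^Tu\right)dt\le\left(\int_a^b\left(Y^TQY+z|p|^2\right)dt\right)^{1/2}e^{1/2}\le\tilde e^{1/2}e^{1/2}.$$

Hence $\tilde e\le e$. $\square$

### 3.3 Tapered Schedules for Arbitrary Plants

**Proposition 1.** *Let $0<t_f\le\infty$ and $n\ge1$.*

1. *For each schedule $z$ with $D(z)<\infty$, there is a tapered schedule $\theta$, depending only on $z$, $n$ and $t_f$, such that*

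$$D(\theta)\le288\,n\,D(z),\qquad V(\theta)\le V(z)$$

*for every problem of order $n$ of the form of Eqs.(1)–(2).*

2. *For every such problem, the infimum of $J$ over tapered schedules is at most $17\sqrt n\,J^*$.*

**Proof for (1):** Divide $(0,t_f)$ into consecutive blocks $I_j$, $j\in\mathbb Z$, and define intervals $H_j\supset I_j\cup I_{j+1}$ as follows.

- If $t_f=\infty$, let $I_j=[2^j,2^{j+1}]$ and $H_j=[0,2^{j+2}]$.
- If $t_f<\infty$, let $I_j=[2^{j-1}t_f,2^jt_f]$ for $j\le-1$, and let $I_{-1-j}$ be its mirror image about $t_f/2$. Obtain $H_j$ by extending $I_j\cup I_{j+1}$ to $0$ if $j\le-1$, and to $t_f$ if $j\ge-1$. In particular, $H_{-1}=[0,t_f]$.

In both cases $|H_{j-1}|+|H_j|=6|I_j|$. Let $\mu_j$ be the measure $z\,dt$ restricted to $I_{j-1}\cup I_j\cup I_{j+1}$, and let $M_j$ be its mass. Define

$$\alpha_j=\frac{2M_j}{|I_j|},\qquad h_j=8n(\alpha_j+\alpha_{j+1}),\qquad\theta=\min\Big\{1,\sum_jh_j\mathbf 1_{H_j}\Big\}. \tag{9}$$

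This schedule is tapered. Since $\sum_jM_j=3D(z)$,

$$D(\theta)\le8n\sum_j\alpha_j\left(|H_{j-1}|+|H_j|\right)=96n\sum_jM_j=288nD(z).$$

We now choose breakpoints. If $M_j>0$, Eq.(6) shows that the open set $U(\mu_j,\alpha_j)$ has measure at most $|I_j|$. It therefore cannot contain the closed interval $I_j$, and we pick $a_j\in I_j$ outside it. If $M_j=0$, we pick any $a_j\in I_j$.

The cell $[a_j,a_{j+1}]$ lies in $I_j\cup I_{j+1}$, where both $\mu_j$ and $\mu_{j+1}$ equal $z\,dt$. By Eq.(7), Lemma 3 applies with $\alpha=\alpha_j$, $\beta=\alpha_{j+1}$ and $d=2n$. Together with $z\le1$, it gives Eq.(8) on this cell with $g_j=\min\{1,h_j\}$. Note that $\theta\ge g_j$ on the cell.

Take any $u$ with $E(z,u)<\infty$, and let $p_j$ be the input supplied by Lemma 4 on the $j$th cell. Under the schedule $\theta$, use $\tilde u=g_jp_j/\theta$ there, with $\tilde u=0$ where $\theta=0$. Then

$$\theta\tilde u=g_jp_j,\qquad\theta|\tilde u|^2\le g_j|p_j|^2.$$

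The new trajectories join at the points $(a_j,X(a_j))$, and their total running cost is no greater than before. Since $\theta\tilde u\in L^2$, the joined trajectory extends continuously to $0$, and to $t_f$ when $t_f$ is finite. The $a_j$ accumulate at these endpoints, so the initial and final states are unchanged. Hence $E(\theta,\tilde u)\le E(z,u)$. $\square$

**Proof for (2):** Let $J(z)<\infty$ and $c=\sqrt{288n}<17\sqrt n$. Apply part (1) to $z/c$. By Eq.(3), $V(\theta)\le cV(z)$ and $D(\theta)\le cD(z)$. Thus $J(\theta)\le cJ(z)$. $\square$

#### Observations

If $t_f<\infty$ and $\phi(X)=X^TP_fX$ with $P_f\succeq0$, then $V(z)=X_0^TP_z(0)X_0$, where

$$-\dot P_z=A^TP_z+P_zA+Q-zP_zBR^{-1}B^TP_z,\qquad P_z(t_f)=P_f.$$

Equation (9) involves neither $X_0$ nor the plant matrices. So the single schedule $\theta$ gives $P_\theta(0)\preceq P_z(0)$ for all plants of order $n$ at once. The cost $V(\theta)$ is attained by the state feedback $u=-R^{-1}B^TP_\theta X$.

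## 4 Lower Bound for Schedules with Few Monotone Pieces

We construct a plant whose input direction lines up with its state only for brief moments. A schedule locked to those moments acts at full strength. A schedule with few monotone pieces sees only the mean square alignment, which is $1/n$.

Let $S\in\mathbb R^{n\times n}$ be block diagonal, with blocks $\begin{bmatrix}0&j\\-j&0\end{bmatrix}$ for $j=1,\dots,\lfloor n/2\rfloor$, and one scalar zero block if $n$ is odd. Let $b$ be a unit vector with squared length $2/n$ in each $2\times2$ block, and $1/n$ in the scalar block. Then $e^{St}$ is orthogonal and $2\pi$-periodic, and

$$f(t):=b^Te^{-St}b=\frac1n\Big((n\bmod2)+2\sum_{j=1}^{\lfloor n/2\rfloor}\cos jt\Big),\qquad\frac1{2\pi}\int_0^{2\pi}f^2dt=\frac1n. \tag{10}$$

For a large integer $k$, choose

$$A=-I+k^7S,\quad B=X_0=b,\quad Q=k^3I,\quad R=k^{-6},\quad s=k^6,\quad\phi=0. \tag{11}$$

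This plant is Hurwitz, controllable and single-input.

**Proposition 2.** *Fix $n\ge1$ and $0<t_f\le\infty$. There is a constant $C=C(n,t_f)$ such that the following hold for Eq.(11) and all large $k$.*

1. *A binary schedule $z_k$ has $sD(z_k)=1$ and $V(z_k)\le1+C/k$.*
2. *Every schedule $\theta$ with $N$ monotone pieces satisfies*

$$V(\theta)\ge\left(\frac{sD(\theta)}n+\frac{CN}k\right)^{-1}. \tag{12}$$

*Consequently, for fixed $N$ and $k\to\infty$, all such $\theta$ satisfy $J(\theta)\ge(\sqrt n-o(1))J^*$. Those with $V(\theta)\le V(z_k)$ satisfy $D(\theta)\ge(n-o(1))D(z_k)$.*

**Proof for (1):** Put $Y=e^{-k^7St}X$. Then $|Y|=|X|$ and

$$\dot Y=-Y+z\,e^{-k^7St}b\,u,\qquad Y(0)=b. \tag{13}$$

Let $z_k$ have $k^3$ windows of length $k^{-9}$, starting at the times $2\pi jk^{-7}$ for $j=0,\dots,k^3-1$. They lie in $[0,t_1]$, where $t_1=2\pi k^{-4}$. Use $u=-k^6$ on them. The sensing cost and the input cost both equal $1$.

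Since $\int z_k|u|dt=1$, we have $|Y|\le2$. On the windows, $\|e^{-k^7St}-I\|\le nk^{-2}$. Integrating Eq.(13) therefore gives $|Y(t_1)|\le2t_1+nk^{-2}$. The state cost is at most

$$k^3\left(4t_1+\tfrac12|Y(t_1)|^2\right)=O(1/k).\qquad\square$$

**Proof for (2):** Under $\theta$ and any input, $x=b^TY$ satisfies

$$\dot x=-x+\theta f(k^7t)u,\qquad x(0)=1,\qquad|x|\le|X|.$$

Let $t_0=\min\{1,t_f\}$ and $\psi(t)=1-t/t_0$. Integrating the derivative of $\psi x$ gives

$$1=\int_0^{t_0}(\psi-\dot\psi)x\,dt-\int_0^{t_0}\psi\,\theta f(k^7t)u\,dt.$$

By the Cauchy–Schwarz inequality,

$$1\le\left(k^{-3}\int_0^{t_0}(\psi-\dot\psi)^2dt+k^6\int_0^{t_0}\theta f(k^7t)^2dt\right)E(\theta,u). \tag{14}$$

By Eq.(10), the integral of $f(k^7t)^2-1/n$ over any interval is $O(k^{-7})$. The second mean value theorem, applied on each monotone piece of $\theta$, gives

$$\int_0^{t_0}\theta f(k^7t)^2dt\le\frac{D(\theta)}n+O(Nk^{-7}).$$

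Substituting into Eq.(14) proves Eq.(12).

For the consequences, let $y=sD(\theta)/n+CN/k$. Then

$$J(\theta)\ge\frac1y+ny-\frac{nCN}k\ge2\sqrt n-\frac{nCN}k,$$

whereas $J^*\le2+C/k$. If $V(\theta)\le V(z_k)$, then $y\ge(1+C/k)^{-1}$, which gives the bound on $D(\theta)$. $\square$

On every horizon, the worst-case cost factor for tapered schedules thus lies in $[\sqrt n,17\sqrt n]$. The worst-case duration factor lies in $[n,288n]$.

## 5 Final-State Case with Few Sensing Windows

In this section $Q=0$ and $t_f<\infty$. The final weighting remains arbitrary, so exact transfers are included. Let $\rho(n,N)$ be the least constant such that, for every such problem of order $n$, the infimum of $J$ over schedules with $N$ windows is at most $\rho(n,N)J^*$.

**Proposition 3.** *For this class of problems:*

1. *If $N<n$, then $\rho(n,N)=\infty$.*
2. *If $N\ge n$, then $\sqrt n\le\rho(n,N)\le64\sqrt n$.*
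3. *If $N>n+2$, then $\rho(n,N)\le\sqrt{nN/(N-n-2)}$.*

*In particular, $\rho(n,N)\to\sqrt n$ as $N\to\infty$.*

**Proof for (1):** Take $y^{(n)}=v$, where $v=zu$, with $R=t_f=1$. Start from $y(0)=(-1)^n/(n-1)!$, with the other state components zero. Let $\phi$ vanish at the origin and be infinite elsewhere. By integration by parts, the origin is reached exactly when

$$\int_0^1pv\,dt=\text{the coefficient of }t^{n-1}\text{ in }p \tag{15}$$

for every polynomial $p$ of degree at most $n-1$.

Put $\tau_i=i/n$ for $0\le i<n$, and let $h=s^{-1/2}$ with $s$ large. Use $v=h^{-1}\prod_{j\ne i}(\tau_i-\tau_j)^{-1}$ on $[\tau_i,\tau_i+h]$. The average of $p$ over $[\tau,\tau+h]$ is a polynomial in $\tau$ with the same top coefficient. So the divided difference formula gives Eq.(15), and $J^*=O(\sqrt s)$.

Now suppose that at most $n-1$ windows, of total length $D$, achieve the transfer. Choose a monic $p$ of degree $n-1$ with all roots in $[0,1]$ and a root in each window. Then $|p|\le D$ on the windows, and Eq.(15) gives $1\le D^3\int v^2dt$. Hence

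$$J\ge D^{-3}+sD\ge s^{3/4}.$$

The ratio is unbounded as $s\to\infty$. $\square$

**Proof for (2):** For the lower bound, modify Eq.(11) by taking $A=k^7S$, $Q=0$, $t_f=1$ and $\phi(X)=k^3|X|^2$. The schedule $z_k$ now gives $|X(1)|\le nk^{-2}$, so $J^*\le2+n^2/k$. For any $\theta$, we have $1=x(1)-\int_0^1\theta f(k^7t)u\,dt$. This gives Eq.(14) with the first integral replaced by $1$. The rest of the proof of Proposition 2 applies, with $2N+1$ monotone pieces.

For the upper bound, take a binary $z$ and an input $u$, and put $v=zu$. The final state depends on $v$ only through $\int\Gamma v\,dt$, which we shall preserve. Define

$$W=\int|v|^2dt,\quad M=\int|v|\,dt,\quad J_0=W+sD(z),\quad\alpha=\frac{\sqrt s}{8\sqrt n},\quad L=\frac M\alpha.$$

We may assume $M>0$. Note that $2\sqrt s\,M\le2\sqrt{sWD(z)}\le J_0$. If $t_f\le2L$, sense throughout and keep $v$. The input and sensing costs are then at most $W+2sL\le9\sqrt nJ_0$.

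Otherwise, let $\xi=\int_L^{t_f-L}\Gamma v\,dt$. The point $\xi/M$ lies in the convex hull of the compact connected set

$$\{\Gamma(t)w:\ L\le t\le t_f-L,\ |w|\le1\}.$$

By the Fenchel–Carathéodory theorem, $n$ points of a connected set in $\mathbb R^n$ suffice to represent any point of its convex hull. Thus

$$\xi=\sum_{i=1}^n\Gamma(t_i)w_i,\qquad\sum_i|w_i|\le M,\qquad t_i\in[L,t_f-L].$$

Let $\mu=\sum_i|w_i|\delta_{t_i}$ and $U=U(\mu,\alpha)$. Every interval defining $U$ contains an atom and is shorter than $L$. So $U\subset(0,t_f)$, and $U$ has at most $n$ components. It contains all the atoms, and $|U|\le2L$ by Eq.(6).

By Eq.(7), Lemma 3 applies on each component. With $p=\Gamma^T\eta$ and $G=\int_U\Gamma\Gamma^Tdt$, we obtain

$$(\eta^T\xi)^2\le M\int|p|^2d\mu\le8n\alpha M\,\eta^TG\eta\qquad\text{for all }\eta.$$

Hence $\xi$ is orthogonal to $\ker G$, and $\xi=G\eta_0$ for some $\eta_0$. The input $\Gamma^T\eta_0$ on $U$ produces $\xi$, with energy $\eta_0^TG\eta_0\le8n\alpha M$.

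Add to this the original $v$ on $[0,L]\cup[t_f-L,t_f]$. The sum reaches the original final state with energy at most $2W+16n\alpha M$. It is supported on at most $n+2$ disjoint intervals, of total length at most $4L$.

If more than $n$ intervals remain, their contributions $\xi_i$ to $\int\Gamma v\,dt$ are linearly dependent. Write $\sum_ic_i\xi_i=0$, with all $|c_i|\le1$ and some $c_i=1$. Multiply the input on the $i$th interval by $1-c_i$. This preserves the final state, removes an interval, and multiplies the energy by at most $4$. After at most two such steps, we have $n$ windows. The input and sensing costs are at most

$$32W+256n\alpha M+4sL=32W+64\sqrt{ns}\,M\le64\sqrt n\,J_0.\qquad\square$$

**Proof for (3):** Put $\gamma=nN/(N-n-2)$. Let $z$ be any schedule with $D(z)>0$, extended by zero outside the horizon, and let $u$ be any input. We reach the same final state with $N$ windows, no more input energy, and duration at most $\gamma D(z)$. Applying this to $z/\sqrt\gamma$ and using Eq.(3) proves the claim.

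Let $h=nD(z)/(N-n-2)$. Take $\kappa_h$ from Lemma 2 for the characteristic polynomial of $-A$. For each cell $\Delta=[c,c+h]$ of a grid $a+h\mathbb Z$, set

$$w_\Delta=\int_\Delta z(t)\kappa_h(t-c)\,dt,\qquad g_\Delta=\min\{1,w_\Delta\}.$$

The mean of $\sum w_\Delta$ over $a\in[0,h)$ is $nD(z)/h$. We can therefore fix a grid with $\sum g_\Delta\le N-n-2$.

At most two cells straddle an end of the horizon. On their parts inside the horizon, sense throughout and apply the input $zu$. On each cell contained in the horizon, Eq.(4) and Lemma 4 give an input $u_\Delta$ with

$$g_\Delta\xi_\Delta=\int_\Delta z\Gamma u\,dt,\qquad g_\Delta W_\Delta\le\int_\Delta z|u|^2dt,$$

where $\xi_\Delta=\int_\Delta\Gamma u_\Delta dt$ and $W_\Delta=\int_\Delta|u_\Delta|^2dt$. Over these cells, minimize $\sum y_\Delta W_\Delta$ subject to

$$0\le y_\Delta\le1,\qquad\sum y_\Delta\xi_\Delta=\sum g_\Delta\xi_\Delta,\qquad\sum y_\Delta=\sum g_\Delta.$$

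This linear program is feasible and has $n+1$ equality constraints. An optimal vertex thus has at most $n+1$ fractional coordinates. If it has none, at most $N-n-2$ coordinates are nonzero. If it has any, at most $N-n-3$ coordinates equal $1$. In either case, at most $N-2$ are nonzero.

Sense throughout the corresponding cells and apply $y_\Delta u_\Delta$. The final state is preserved. The energy does not increase, since $y_\Delta^2\le y_\Delta$. At most $N$ cells are used in all, so the duration is at most $Nh=\gamma D(z)$. $\square$

## 6 Examples

### 6.1 Predefined Gain without Commutation

Consider the formulation of [1, Sections 3.2 and 4], with $\dot X=(A-zBK)X$ and cost $\int_0^\infty(X^TQX+z)dt$. For $0<\varepsilon<1$, choose

$$A=-\mathrm{diag}(\varepsilon,\,2+\varepsilon,\,3+\varepsilon),\qquad B=[1\ \ 0\ \ 0]^T,\qquad K=[1\ \ 1\ \ 1],$$

$$Q=K^TK+\mathrm{diag}(0,1,1),\qquad X_0=[1\ \ 32\ \ {-64}]^T.$$

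Both $A$ and $A-BK$ are Hurwitz, and $QBK=K^TK\succeq0$. Only commutation fails.

Put $w(t)=32(e^{-t}-e^{-2t})$ and $\tau(t)=\int_0^tz$. Then $x_2+x_3=-e^{-(1+\varepsilon)t}\dot w$, and the first state equation integrates to

$$e^{\varepsilon t+\tau(t)}x_1(t)=1+\int_0^tz(r)e^{\tau(r)-r}\dot w(r)\,dr. \tag{16}$$

For the single delayed window $[\ln2,\ln4]$, the right side at $t=\ln4$ is $1+\frac12(6-8)=0$. So $x_1$ vanishes from then on, and the cost is bounded independently of $\varepsilon$.

Now let $z$ be nonincreasing, with values in $[0,1]$. Then $z(r)e^{\tau(r)-r}$ is nonnegative and nonincreasing. Since $w\ge0$ and $w(0)=0$, the second mean value theorem shows that the integral in Eq.(16) is nonnegative. Thus $x_1(t)\ge e^{-D(z)-\varepsilon t}$. As $X^TQX\ge x_1^2/3$, the cost is at least

$$D(z)+\frac{e^{-2D(z)}}{6\varepsilon}\ge\frac12\ln\frac1{3\varepsilon}.$$

The loss is unbounded as $\varepsilon\to0$. Proposition 1 therefore does not extend to a predefined gain.

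### 6.2 Few Windows with a Running State Cost

Return to Eqs.(1)–(2). Take $t_f=\infty$, $0<\varepsilon<1$, and

$$\dot x_1=-x_1+x_2+zu,\quad\dot x_2=-x_2,\quad X_0=[0\ \ 1]^T,\quad Q=\mathrm{diag}(1,0),\quad R=\varepsilon^2,\quad s=1.$$

The duty cycle $z=\varepsilon x_2$ with $u=-1/\varepsilon$ keeps $x_1=0$. By Lemma 1, $J^*\le2\varepsilon$.

A schedule with $N$ windows either has $D\ge1/2$, or is off on a subinterval of $[0,1]$ of length $\ell\ge1/(2N+2)$. On that subinterval $x_1=e^{-t}(t+c)$ for some $c$, so the state cost is at least $e^{-2}\ell^3/12$. In both cases,

$$J\ge\frac{e^{-2}}{96(N+1)^3}.$$

Thus, with a running state cost, no fixed number of windows has a bounded loss, even for $n=2$. Proposition 1 needs fractional duty cycles, and Proposition 3 does not extend to general $Q$.

### 6.3 Nonincreasing Schedules on a Finite Horizon

Modify Section 6.2 by taking $1<t_f<\infty$, $\phi=0$, $\dot x_2=x_2$, $x_2(0)=e^{-t_f}$ and $\varepsilon=1/t_f$. Again $z=\varepsilon x_2$ gives $J^*\le2\varepsilon$.

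Let $\theta$ be nonincreasing. Its integral over $[t_f-1,t_f]$ is at most $D(\theta)/t_f$. On that interval, multiply the first state equation by $\psi(t)=\sin\pi(t_f-t)$ and integrate:

$$c:=\int\psi x_2\,dt=\int(\psi-\dot\psi)x_1\,dt-\int\psi\,\theta u\,dt.$$

Both $c>0$ and $C=\int(\psi-\dot\psi)^2dt$ are absolute constants. The Cauchy–Schwarz inequality gives

$$c^2\le\left(C+\frac{D(\theta)}{\varepsilon^2t_f}\right)V(\theta).$$

Hence $J(\theta)\ge2c\varepsilon\sqrt{t_f}-C\varepsilon^2t_f$, and the ratio to $J^*$ is at least $c\sqrt{t_f}-C/2$. On a finite horizon, the final rise of a tapered schedule cannot be omitted.

## 7 Conclusion

The nonincreasing shape found in [1] has no approximate extension to all noncommuting loops with a predefined gain. With an optimized input and an infinite horizon, it extends to every LTI plant as a nonincreasing duty cycle. The worst-case price is $\Theta(n)$ in sensing duration at equal performance, or $\Theta(\sqrt n)$ in total cost. On a finite horizon with no running state cost, $n$ ordinary windows achieve the same order of total cost, and the factor tends to exactly $\sqrt n$ as more windows are allowed. The best numerical constants for tapered schedules, and for exactly $n$ windows, are not determined here.
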